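# Durbin Regression without a Lag Order: The Sharp Memory Boundary for Inference in Multivariate Dynamic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Durbin regressions give valid tests in multiple-equation systems with two-way feedback between regressors and errors, provided that the joint dynamics have a finite lag order. We determine how far this proviso can be relaxed. Suppose that predicting the system from $p$ lags, instead of its whole past, raises the mean squared error by at most $\bar\delta(p)$. We construct an estimator that controls for all lags at once and has error of order $T^{-1/2}+\bar\delta(T)$, without knowledge of $\bar\delta$. No estimator has a better rate. A uniformly valid test of zero intercepts with the local power of the correctly specified finite-order Wald test exists if and only if $\bar\delta(p)=o(p^{-1/2})$. The upper bounds follow from a finite-sample expansion of the factorized block periodogram whose constants do not depend on the dynamics. The expansion also gives root-$T$ normal limits for slopes and impulse responses under long memory, unit roots, and autoregressive coefficients that are not summable.

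## 1 Introduction

Many economic models are evaluated by estimating a system of regressions and asking whether the intercepts are jointly zero. The test of Gibbons et al. (1989) for factor pricing models is the leading example. When regressors and errors feed back on each other over time, least squares can be inconsistent, and robust standard errors do not repair the test.

Baillie et al. (2024) therefore recommend the regression of Durbin (1970), which adds lags of all variables. Moriya and Noda (2026) extend it to systems with intercepts. Their generalized Durbin (GD) estimator and Wald test are valid under the error-block-diagonal ($EBD$) condition. This is the weakest exogeneity condition in their hierarchy, and it leaves lagged feedback unrestricted.

Their theory assumes that regressors and errors follow a vector autoregression (VAR) of finite order. Under $EBD$ this assumption carries real weight. The slope is identified only after the entire past has been partialled out, so an omitted lag acts as a confounder. Finite order is also fragile: it is generally lost when one variable is dropped from the system. Letting the lag order grow slowly only replaces it with a condition of fast decay. The basic question remains open. How much memory can the system have before inference under $EBD$ becomes impossible?

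This paper answers that question with four results. First, we construct a Durbin estimator that has no lag order, and we bound its error in finite samples for arbitrary linear dynamics. Second, we derive a Wald test that is asymptotically equivalent to the GD test when the order is finite and stays valid far beyond that case. Third, we find the minimax rate of estimation and a necessary and sufficient condition for root-$T$ testing. Both are determined by lags longer than the sample itself. Last, we extend the normal limit to impulse responses.

The price of this generality is a stronger condition on the innovations, which must have a bounded density and more moments than Moriya and Noda require.

Section 2 presents the model, the estimator and the results. Section 3 concludes. All proofs are in the Appendix.

### Related literature

The problem connects three lines of work: autoregressive sieves, spectral estimation of prediction errors, and minimax estimation of functionals.

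The classical sieve theory of Berk (1974), Lewis and Reinsel (1985) and Lütkepohl (1988) obtains normal limits when $p^3/T\to0$ and $\sqrt T\sum_{j>p}|A_j|\to0$, where $A_j$ are the autoregressive coefficients. If $|A_j|\asymp j^{-a}$, this requires $a>5/2$. Our condition is $a>3/4$, and it cannot be weakened. Poskitt (2007) studies scalar sieves under long memory, and Xu (2023) studies local projections with growing lag order. The Durbin slope is a local projection at horizon zero, so the closest result is that of Montiel Olea et al. (2024). They show that a local projection with a fixed number of lags tolerates omitted dynamics of size $T^{-\zeta}$, $\zeta>1/4$, because its bias is quadratic in what is omitted. We need such smallness only for lags of order $T$ and beyond.

For a scalar series, Davis and Jones (1968) and Hannan and Nicholls (1977) estimate the innovation variance by inserting a raw or lightly averaged periodogram into Kolmogorov's formula. Mohanty and Pourahmadi (1996) do the same for the determinant of the innovation covariance matrix. We borrow their idea of using an inconsistent spectral estimate. The slope, however, depends on the off-diagonal entries of that matrix, for which there is no such formula. Factorizing a spectral estimate is itself an established method (Bhansali, 1974; Dhamala et al., 2008; Krampe et al., 2018), as are averaging tapered blocks (Welch, 1967) and tapering differenced data (Hurvich and Chen, 2000). To our knowledge, the expansion and the optimality results below are new.

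Our boundary corresponds to a spectral density with Sobolev smoothness $1/4$. The same threshold appears for quadratic and related functionals of independent data (Bickel and Ritov, 1988; Robins et al., 2009). Our measure of memory resembles the entropy function of Bessonov and Denisov (2021). The use of log-determinants to control matrix spectral factors appears in Ephremidze et al. (2020).

## 2 Model and Test

### 2.1 Setup

We observe $w_t=(x_t',y_t')'\in\mathbb R^m$ for $t=0,\ldots,T$, where $y_t\in\mathbb R^N$ and
$$y_t=\alpha+Bx_t+u_t. \tag{1}$$
The dimensions are fixed. Equation-specific regressors correspond to zeros in $B$, which we allow but do not exploit.

Throughout, $|\cdot|$ is the Frobenius norm, $z=e^{\mathrm i\omega}$, and $\int$ denotes the average over $\omega\in[-\pi,\pi]$. Spectral densities are scaled so that $\int f$ is the variance.

**Assumption 1 ($EBD$ without a lag order):** The process $(\Delta x_t',\Delta u_t')'$ has mean zero and is stationary and purely nondeterministic. Its linear innovations $(\varepsilon_{x,t}',\varepsilon_{u,t}')'$ are i.i.d. The two blocks are independent, with positive definite covariance matrices $\Sigma_{xx}$ and $\Sigma_{uu}$.

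Differencing a stationary process does not change its innovations. Assumption 1 therefore covers stationary levels as well as integrated ones. Two stronger conditions in Moriya and Noda (2026) are $GEXOG$, under which lagged regressors do not help to predict the errors, and $BD$, which excludes feedback in both directions.

Let $e_t$ stack $\Sigma_{xx}^{-1/2}\varepsilon_{x,t}$ and $\Sigma_{uu}^{-1/2}\varepsilon_{u,t}$. The Wold representation of $v_t=\Delta w_t$ is
$$v_t=\sum_{j\ge0}\Phi_je_{t-j},\qquad \Phi_0=\begin{bmatrix}\Sigma_{xx}^{1/2}&0\\ B\Sigma_{xx}^{1/2}&\Sigma_{uu}^{1/2}\end{bmatrix}.$$
Its spectral density is $f=\Phi\Phi^*$, where $\Phi(z)=\sum_j\Phi_jz^j$. Its innovation covariance matrix $\Sigma=\Phi_0\Phi_0'$ identifies the slope through $B=\Sigma_{yx}\Sigma_{xx}^{-1}$.

**Assumption 2:** $E|e_t|^{32}\le M$, and $a'e_t$ has a density bounded by $M$ for every unit vector $a$.

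We take $M$ large enough to admit the Gaussian law. Inference on the intercept also needs a long-run variance. Fix $\kappa>1$ and a sequence $\varpi(p)\downarrow0$.

**Assumption 3:** The process $(x_t',u_t')'$ is stationary with $Eu_t=0$, $Ex_t=\mu$ and $|\mu|\le\kappa$. The spectral density of $u_t$ satisfies $|f_u(\omega)-\Omega|\le\varpi(p)$ for $|\omega|\le1/p$ and all $p\ge1$. The eigenvalues of $\Omega$, $\Sigma_{xx}$, $\Sigma_{uu}$, $\operatorname{Var}x_t$ and $\operatorname{Var}u_t$ lie in $[1/\kappa,\kappa]$.

For a stationary process, let $\delta(p)$ be the mean squared error of the best linear predictor based on $p$ lags, minus that of the best linear predictor based on the whole past. The finite-order assumption says that $\delta(p_0)=0$ for some $p_0$.

Fix a positive envelope $\bar\delta(p)\downarrow0$ with $p\bar\delta(p)$ nondecreasing, such as $p^{-\gamma}$ with $0<\gamma\le1$, and take $\varpi\ge3\bar\delta^{1/2}$. Let $\mathcal P$ be the class of models (1) that satisfy Assumptions 1–3 and in which $(x_t',u_t')'$ has

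- a spectral density with eigenvalues in $[1/\kappa,\kappa]$, and
- $\delta(p)\le\bar\delta(p)$ for all $p\ge1$.

### 2.2 The bias from omitted lags

Let $\iota$ denote a first coordinate vector.

**Proposition 1:** *For all sufficiently large $L$ and all $0\le\beta\le\bar\delta(L)/2$, the class $\mathcal P$ contains two Gaussian models under which any $L$ consecutive observations have the same law.*

*(i) The first satisfies $GEXOG$ and has $\alpha=0$ and $B=\beta\iota\iota'$.*

*(ii) In the second, $w_t$ is i.i.d. $\mathcal N((\iota',\beta\iota')',I_m)$, so that $\alpha=\beta\iota$ and $B=0$.*

*Proof.* See Appendix A.1.

With $L=p+1$, the population Durbin regression on $p$ lags is off by order $\bar\delta(p)$. This bias is negligible only if $p/\sqrt T\to\infty$, which is outside the classical sieve theory. When $\bar\delta(p)$ is close to $p^{-1/2}$, the number of lags must be close to the number of observations.

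### 2.3 Finite-sample properties of the spectral Durbin estimator

We use the following classical facts (Wiener and Masani, 1957; Hannan, 1970). A matrix series $G(z)=\sum_{j\ge0}G_jz^j$ with square-summable coefficients is *outer* if $\log|\det G_0|=\int\log|\det G|>-\infty$. Every integrable $g\succeq0$ with $\int\log\det g>-\infty$ equals $GG^*$ for an outer $G$, which is unique up to a constant unitary right factor. If $g\succeq\epsilon I$ for some $\epsilon>0$, then $G^{-1}$ is bounded and analytic in the unit disk. If $g$ is also a trigonometric polynomial, then $G$ is a polynomial that is invertible on the closed disk.

Define
$$\mathsf S_j(g)=G_jG_0^*,\qquad j\ge0.$$
The matrix $\mathsf S_0(g)$ is the innovation covariance of $g$. It is the infimum of $\int AgA^*$ over matrix polynomials $A$ with $A(0)=I$, and $\log\det\mathsf S_0(g)=\int\log\det g$. If $Q$ is bounded and outer, then $QG$ is outer, so
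$$\mathsf S_j(QgQ^*)=\sum_{i=0}^jQ_{j-i}\,\mathsf S_i(g)\,Q_0^*. \tag{2}$$

Split $v_1,\ldots,v_T$ into $2\ell$ consecutive blocks of length $n$. We write $T=2n\ell$, discarding fewer than $2\ell$ observations if necessary. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Define the taper
$$h_t\propto\chi(t/\nu)\,\chi\big((n+1-t)/\nu\big),\qquad \nu=\lceil n/\ell\rceil,\qquad\sum_th_t^2=1.$$
For $\ell\ge4$ it satisfies $h_t^2\le\{n(1-2/\ell)\}^{-1}\le2/n$. The spectral Durbin estimator has two steps.

**(Step 1) Paired block periodogram.** Let $J[v](\omega)$ be the $m\times\ell$ matrix whose $q$th column is
$$(2\ell)^{-1/2}\sum_{t=1}^nh_tz^t\big(v_{(2q-2)n+t}+\mathrm i\,v_{(2q-1)n+t}\big),$$
and set $\hat f=J[v]J[v]^*$.

**(Step 2) Factorization.** Set
$$\hat\Sigma=\operatorname{Re}\mathsf S_0(\hat f),\qquad\hat B=\hat\Sigma_{yx}\hat\Sigma_{xx}^{-1},\qquad\hat\alpha=\bar y-\hat B\bar x,$$
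where bars denote averages over $t=1,\ldots,T$.

By Parseval's identity, $\mathsf S_0(\hat f)$ is the residual covariance from a pooled regression of the tapered, zero-padded complex series on *all* of their lags. It can be computed by the algorithm of Wilson (1972). Pairing the blocks into complex series creates a rotational symmetry, which the proof uses to show that the first-order bias vanishes.

The dynamics enter the error bound through one number. Let $K(\omega)=|\sum_th_tz^t|^2$, which integrates to one, and let $f_K=K*f$. Define
$$H=\int\log\det f_K-\int\log\det f.$$
This is the loss of predictability caused by blurring the spectrum at the resolution of one block. Finally, for an observation $s$ at position $t$ within its block, put $a_s=h_t^2/(2\ell)$. These weights sum to one.

**Theorem 1 (Finite-sample expansion):** *There are constants $\ell_0=\ell_0(m)$ and $C=C(m,M)$ with the following property. Suppose that Assumptions 1 and 2 hold, $\ell\ge\ell_0$ and $H\le1$. Then*
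$$E\Big|\Phi_0^{-1}\hat\Sigma\,(\Phi_0^{-1})'-cI_m-\sum_{s=1}^Ta_s(e_se_s'-I_m)\Big|\le C\Big\{H+\frac{H^{1/4}+\ell^{-1/2}}{\sqrt T}\Big\}.$$
*The scalar $c\in[1/2,1]$ depends only on $m$, $\ell$ and the taper, and $1-c\le C/\ell$.*

*Proof.* See Appendix A.3.

The theorem assumes no summability of coefficients and no upper or lower bound on the spectral density.

The intuition is as follows. For fixed $\ell$ the estimate $\hat f$ is inconsistent, and the regression on all lags overfits by a fixed amount. However, $\hat f$ is approximately $\Phi W\Phi^*$, where $W$ is the same statistic computed from the innovations. By (2), the dynamics cancel from $\mathsf S_0(\Phi W\Phi^*)=\Phi_0\mathsf S_0(W)\Phi_0'$, however noisy $W$ is. Overfitting then multiplies $\Sigma$ by the scalar $c$, which cancels from $\hat B$.

The next result bounds $H$.

**Proposition 2:** *(i) For every fixed process satisfying Assumption 1, $H\to0$ when $\ell^2/T\to0$.*

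*(ii) Suppose that $f=Q\mathcal Df_0\mathcal D^*Q'$, where $Q$ is a constant invertible matrix and $\mathcal D=\operatorname{diag}\{(1-z)^{1-d_i}\}$ with all $d_i<3/2$. Suppose that the spectral density $f_0$ has eigenvalues in $[1/\kappa,\kappa]$ and satisfies $\delta\le\bar\delta$. Then*
$$H\le C\ell^2\,\bar\delta(T),$$
*where $C$ depends only on $m$, $\kappa$, $\chi$, $\bar\delta(1)$ and the $d_i$.*

*Proof.* See Appendix A.4.

By part (i), $\hat B$ is consistent under Assumptions 1 and 2 alone. Part (ii) with $d_i=0$ covers $\mathcal P$. Other values of $d_i$ give long memory, unit roots and fractional cointegration.

### 2.4 Asymptotic distribution and the Wald test

Let $\hat u_{(b)}$ be the mean of $y_t-\hat\alpha-\hat Bx_t$ over block $b$, and let $\hat\Sigma_{uu}=\hat\Sigma_{yy}-\hat B\hat\Sigma_{xy}$. Define
$$\hat V_\alpha=\frac n{2\ell}\sum_{b=1}^{2\ell}\hat u_{(b)}\hat u_{(b)}'+(\bar x'\hat\Sigma_{xx}^{-1}\bar x)\,\hat\Sigma_{uu},\qquad\mathcal W=T\hat\alpha'\hat V_\alpha^{-1}\hat\alpha.$$
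The population counterpart of $\hat V_\alpha$ is $V_\alpha=\Omega+(\mu'\Sigma_{xx}^{-1}\mu)\Sigma_{uu}$.

**Theorem 2 (Asymptotic distribution):** *Consider any sequence of models satisfying Assumptions 1 and 2 with the same $M$. Suppose that $\ell\to\infty$, $\ell/T\to0$ and $\sqrt T H\to0$.*

*(i) $\sqrt T\,\Sigma_{uu}^{-1/2}(\hat B-B)\Sigma_{xx}^{1/2}=T^{-1/2}\sum_te_{u,t}e_{x,t}'+o_p(1)$. The limit has independent standard normal entries.*

*(ii) Suppose also that Assumption 3 holds with fixed $\kappa$ and $\varpi$, and that $E|\bar x-\mu|^2\to0$. Then $\sqrt T\,V_\alpha^{-1/2}(\hat\alpha-\alpha)\xrightarrow{d}\mathcal N(0,I_N)$ and $\hat V_\alpha-V_\alpha\xrightarrow{p}0$. If $T\alpha'V_\alpha^{-1}\alpha\to\lambda<\infty$, then $\mathcal W\xrightarrow{d}\chi^2_N(\lambda)$.*

*Proof.* See Appendix A.5.

The condition on $\bar x$ holds for every fixed process satisfying Assumptions 1 and 3, and it holds uniformly over $\mathcal P$. By Proposition 2, the single choice $\ell=\lceil\log T\rceil$ works for every envelope $p^{-\gamma}$ with $\gamma>1/2$.

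**Remark 1 (No loss under a finite order):** Suppose that the system is a stable finite-order VAR with common regressors. The first-step GD residuals are orthogonal to the constant and to current and lagged $x_t$. The second GD step therefore returns the first-step least squares slope $\hat B^{\rm GD}$, which has the expansion in Theorem 2(i). Averaging the residuals gives $\hat\alpha^{\rm GD}=\bar y-\hat B^{\rm GD}\bar x+O_p(1/T)$. Hence our estimator differs by $o_p(T^{-1/2})$ from the GD estimator that knows the true order, and the two Wald tests have the same local power.

### 2.5 The sharp boundary

**Theorem 3 (Minimax rate and testability):** *Let $r_T=T^{-1/2}+\bar\delta(T)$.*

*(i) With $\ell=\ell_0$, we have $|\hat\alpha-\alpha|+|\hat B-B|=O_p(r_T)$ uniformly over $\mathcal P$.*

*(ii) There is $\epsilon>0$ such that, for all large $T$, every estimator $\tilde B$ satisfies $\sup_{\mathcal P}\Pr(|\tilde B-B|\ge\epsilon r_T)\ge1/3$. The same holds for $\alpha$. Both bounds already hold on the Gaussian models in $\mathcal P$ that satisfy $GEXOG$.*

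*(iii) Suppose that $\bar\delta(p)=o(p^{-1/2})$, and let $\ell\to\infty$ with $\ell^2\sqrt T\bar\delta(T)\to0$. Then the null rejection probability of the $\chi^2_N$ test based on $\mathcal W$ converges to the nominal level uniformly over $\mathcal P$. Its local power is given by Theorem 2.*

*(iv) Suppose that $\bar\delta(p)\ne o(p^{-1/2})$. Then there is $a>0$ such that, for infinitely many $T$, no test of $\alpha=0$ has power exceeding its size over $\mathcal P$ against the i.i.d. Gaussian alternative of Proposition 1 with $\alpha=a\iota/\sqrt T$.*

*Proof.* See Appendix A.6.

For $\bar\delta(p)=p^{-\gamma}$, the minimax rate is $T^{-\min(\gamma,1/2)}$. One estimator attains it for all $\gamma$ at once, with no logarithmic loss.

The term $\bar\delta(T)$ in the lower bound comes from dependence at lag $T+1$, which no sample of this length can reveal. Part (i) shows that all shorter lags together cost nothing further in rate.

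### 2.6 Impulse responses

The same factorization estimates the Wold coefficients $\Xi_j=\Phi_j\Phi_0^{-1}$ of $\Delta w_t$, whose partial sums are the impulse responses of $w_t$. Define $\hat\Xi_j=\{\operatorname{Re}\mathsf S_j(\hat f)\}\hat\Sigma^{-1}$.

**Theorem 4 (Impulse responses):** *Fix a process satisfying Assumptions 1 and 2. Suppose that $\ell\to\infty$, $\ell^2/\sqrt T\to0$ and $\sqrt TH\to0$. Then, for each $j\ge1$,*
$$\sqrt T(\hat\Xi_j-\Xi_j)=\sum_{i=1}^j\Phi_{j-i}\Big(T^{-1/2}\sum_{t=1}^Te_te_{t-i}'\Big)\Phi_0^{-1}+o_p(1).$$
*The matrices in parentheses converge jointly to independent matrices with independent standard normal entries.*

*Proof.* See Appendix A.7.

This is the limit that Lütkepohl (1988) obtains for sieve VARs under fast decay. Here it holds for every process in Proposition 2(ii) with $\bar\delta(p)=o(p^{-1/2})$, provided that $\ell$ grows slowly enough.

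## 3 Conclusion

Inference under $EBD$ needs neither a finite lag order nor summable autoregressive coefficients. Over the classes studied here, root-$T$ specification testing is possible exactly when the prediction loss from truncating at $p$ lags is $o(p^{-1/2})$. Within that region, the spectral Durbin test has the local power of a correctly specified finite-order test. Outside it, the estimator still attains the best possible rate.

The results concern a fixed number of equations and i.i.d. innovations. We have not optimized the moment condition or $\ell_0$, and we report no simulations. The practical choice of $\ell$ and the extension to conditional heteroskedasticity remain open.

## Appendix

We write $\|U\|_p=(\int|U|^p)^{1/p}$ for a function of frequency and $\|Z\|_{(p)}=(E|Z|^p)^{1/p}$ for a random variable. For a positive definite matrix $g$, put
$$\phi(g)=\operatorname{tr}g-m-\log\det g\ge0.$$

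### A.1 Proof of Proposition 1

Let all coordinates of $x_t$ and $u_t$ other than the first be independent standard Gaussian white noises. For the first coordinates, take two further such noises $\zeta_t$ and $\eta_t$, put $\sigma^2=1-\beta+\beta^2$, and set
$$x_t=1+\sqrt{1-\beta}\,\zeta_t-\sqrt\beta\,\eta_{t-L},\qquad u_t=\sigma\eta_t+\sqrt\beta\,\eta_{t-L},\qquad y_t=\beta x_t+u_t.$$
Then $(x_t,y_t)$ has mean $(1,\beta)$ and identity covariance matrix. Its autocovariances vanish at lags $1,\ldots,L-1$. This gives the equality of laws. The i.i.d. model clearly lies in $\mathcal P$.

For large $L$ we have $\beta\le1/4$, so $\varrho=\sqrt\beta/\sigma$ satisfies $\varrho^2<1/2$. Hence $\eta_t=\sigma^{-1}\sum_{i\ge0}(-\varrho)^iu_{t-iL}$. The innovations are therefore $\sqrt{1-\beta}\,\zeta_t$ and $\sigma\eta_t$, and $GEXOG$ holds.

Approximating $\eta_{t-L}$ by the first $k=\lfloor p/L\rfloor$ terms of its series gives
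$$\delta(p)\le2\beta\varrho^{2k}\le\bar\delta(L)/(k+1)\le\bar\delta(p).$$
The last step uses the monotonicity of $\bar\delta(p)$ when $p<L$, and that of $p\bar\delta(p)$ when $p\ge L$. In the same way, for $|\omega|\le1/p$,
$$|f_u(\omega)-f_u(0)|\le4\sqrt\beta\min(1,L/p)\le3\bar\delta(p)^{1/2}.$$
Finally, the spectral density of $(x_t,u_t)$ is $I+O(\sqrt\beta)$ uniformly in $\omega$. All the eigenvalue bounds therefore hold for large $L$. ∎

### A.2 Three lemmas

**Lemma 1 (Perturbation of the factorization):** *Fix $j\ge0$, and let $W$ be an everywhere positive definite trigonometric polynomial.*

*(i) The map $\mathsf S_j$ is analytic near $W$ in the space of continuous Hermitian functions, and $\mathsf S_j'(I)[V]=\int z^{-j}V$. If $1<p_i<\infty$ and $\sum_i1/p_i\le1$, then*
$$|\mathsf S_j^{(k)}(W)[V_1,\ldots,V_k]|\le C\|W\|_1\prod_{i=1}^k\|W^{-1/2}V_iW^{-1/2}\|_{p_i}.$$
*For $k=1$ this also holds with $p_1=1$.*

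*(ii) Let $\tilde W\succeq0$ be continuous with integrable log-determinant. Let $G$ be the outer factor of $W$, and put $g=G^{-1}\tilde WG^{-*}$. Then*
$$|\mathsf S_j(\tilde W)-\mathsf S_j(W)-\mathsf S_j'(W)[\tilde W-W]|\le C\|W\|_1\int\operatorname{tr}g\int\phi(g).$$

*The constants depend only on $m$, $j$, $k$ and the exponents.*

*Proof.* (i) First take $W=I$ and $\|V\|_\infty<1$. Write $I+V=\tilde G\tilde G^*$ with $\tilde G$ outer, and put $A=\tilde G_0\tilde G^{-1}$. Let $\mathsf P$ be the projection onto strictly positive frequencies.

Since $A(I+V)=\tilde G_0\tilde G^*$ has no positive frequencies, $A=I-\mathsf P(AV)$. Thus $A=\sum_{k\ge0}(-1)^kA^{[k]}$ in $L^2$, where $A^{[0]}=I$ and $A^{[k]}=\mathsf P(A^{[k-1]}V)$. Moreover,
$$\mathsf S_j(I+V)=\int z^{-j}(I+V)A^*=1\{j=0\}I+\sum_{k\ge0}(-1)^k\int z^{-j}V(A^{[k]})^*.$$
This is a convergent power series in $V$. By M. Riesz's theorem, $\mathsf P$ is bounded on $L^p$ for $1<p<\infty$. Alternating that bound with Hölder's inequality bounds the $k$-linear term by $C\prod_i\|V_i\|_{p_i}$.

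For general $W=GG^*$, apply (2) to $W+V=G(I+G^{-1}VG^{-*})G^*$. Then use $|G_i|^2\le\int\operatorname{tr}W$ and $|G^{-1}VG^{-*}|=|W^{-1/2}VW^{-1/2}|$.

(ii) By (2), the left side is the norm of $\sum_{i\le j}G_{j-i}\{\mathsf S_i(g)-\int z^{-i}g\}G_0^*$. Write $g=\tilde G\tilde G^*$ with $\tilde G$ outer, and put $\bar g=\int g=\sum_{k\ge0}\tilde G_k\tilde G_k^*$. Then
$$\Big|\int z^{-i}g-\mathsf S_i(g)\Big|=\Big|\sum_{k\ge1}\tilde G_{k+i}\tilde G_k^*\Big|\le\sum_{k\ge1}|\tilde G_k|^2=\operatorname{tr}\{\bar g-\mathsf S_0(g)\}.$$
The eigenvalues of $\bar g^{-1/2}\mathsf S_0(g)\bar g^{-1/2}$ lie in $(0,1]$. Since $\log\det\bar g\le\operatorname{tr}\bar g-m$, their product is
$$\exp\Big(\int\log\det g-\log\det\bar g\Big)\ge\exp\Big(-\int\phi(g)\Big).$$
Each eigenvalue is therefore at least $1-\int\phi(g)$. It follows that $\bar g-\mathsf S_0(g)\preceq\bar g\int\phi(g)$. ∎

**Lemma 2 (Small determinants):** *Let $Z_1,\ldots,Z_\ell\in\mathbb C^m$ be adapted to a filtration $(\mathcal F_q)$. Suppose that their conditional laws satisfy $\Pr(|a^*Z_q|\le\epsilon\mid\mathcal F_{q-1})\le(\epsilon/\sigma)^{1/2}$ for all unit vectors $a$ and all $\epsilon>0$. If $k$ is a positive integer and $\ell\ge8mk$, then*
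$$E\det\Big(\ell^{-1}\sum_qZ_qZ_q^*\Big)^{-k}\le C(m,k)\,\sigma^{-2mk}.$$

*Proof.* Form $b=\lfloor\ell/m\rfloor$ groups of $m$ consecutive vectors. Choose an $\mathcal F_{q-1}$-measurable unit vector $a_q$ orthogonal to the earlier vectors in the group of $Z_q$. By Gram–Schmidt, the determinant of $\sum Z_qZ_q^*$ over a group is at least the product of $|a_q^*Z_q|^2$ over that group. Concavity of $\log\det$ gives
$$\det\Big(\ell^{-1}\sum_qZ_qZ_q^*\Big)^{-k}\le(2m)^{mk}\prod_{q\le mb}|a_q^*Z_q|^{-s},\qquad s=2k/b\le1/4.$$
Each factor has conditional mean at most $\sigma^{-s}/(1-2s)\le\sigma^{-s}e^{4s}$. Successive conditioning completes the proof. ∎

To verify the hypothesis of Lemma 2 we use Rudelson and Vershynin (2015, Theorem 1.2): a linear combination, with unit coefficient norm, of independent real variables with densities at most $M$ has density at most $\sqrt2M$. Applying this to the real or the imaginary part, a complex linear form $Z$ in finitely many $e_s$ satisfies
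$$\sup_{x\in\mathbb C}\Pr(|Z-x|\le\epsilon)\le C\epsilon/\|Z\|_{(2)}. \tag{A.1}$$

The last lemma combines Lindeberg's replacement argument (see Chatterjee, 2006) with the Efron–Stein inequality. A *hybrid* is an array of independent vectors $e_1,\ldots,e_T$, each of which has either its original law or the law $\mathcal N(0,I_m)$. Let $E_0$ denote expectation when all are Gaussian. For $\theta\in[0,1]$, let $e^{s,\theta}$ be the array with $e_s$ replaced by $\theta e_s$. Write $\partial_s$ for differentiation in $e_s$.

**Lemma 3 (Mean and variance):** *Let $F$ be a smooth function of the array. Let $\lambda_{k,s}$ be the supremum of $\|\partial_s^kF(e^{s,\theta})\|_{(4)}$ over hybrids and $\theta$, and suppose that it is finite for $k\le3$. Then*
$$\|F-E_0F\|_{(2)}\le C\Big\{\|\nabla F\|_{(2)}+\Big(\sum_s\lambda_{2,s}^2\Big)^{1/2}+\sum_s\lambda_{3,s}\Big\}.$$

*Proof.* Replace the $e_s$ by Gaussian vectors one at a time, expanding to second order around $e_s=0$ with integral remainder. The first two moments match, so $|EF-E_0F|\le C\sum_s\lambda_{3,s}$.

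The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_s\|F-F(e^{s,0})\|_{(2)}^2$. By Taylor's formula and the independence of $e_s$ and $e^{s,0}$,
$$\|F-F(e^{s,0})\|_{(2)}\le C\|\partial_sF(e^{s,0})\|_{(2)}+C\lambda_{2,s}\le C\|\partial_sF\|_{(2)}+C\lambda_{2,s}.$$
Summing the squares proves the lemma. ∎

### A.3 Proof of Theorem 1

The estimator $\hat\Sigma$ is equivariant under invertible real linear maps, and $H$ is invariant. We may therefore take $\Phi_0=I$. Steps 1–5 are carried out for a fixed $j\ge0$, because Theorem 4 needs them too. Constants depend only on $m$, $M$ and $j$.

**Step 1: Coupling with white noise.** The trigonometric polynomial $f_K$ is positive definite everywhere. Write $f_K=\Psi\Psi^*$ with $\Psi$ outer and $\Psi_0$ positive definite. By uniqueness, $\Psi$ has real coefficients. Also $H=2\log\det\Psi_0$.

For block $b$, put
$$D_b=\sum_th_tz^tv_{(b-1)n+t},\qquad d_b=\sum_th_tz^te_{(b-1)n+t}.$$
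At every frequency, $\Psi^{-1}D_b$ and $d_b$ both have identity covariance matrix. Their cross-covariance is therefore a contraction. It equals
$$\Theta(z)=\Psi(z)^{-1}\sum_{i\ge0}K_i\Phi_iz^i,\qquad K_i=\sum_th_th_{t+i}. \tag{A.2}$$
This function is analytic on the closed disk, with $\Theta_0=\Psi_0^{-1}$. It follows that $I\preceq\Psi_0\preceq e^{H/2}I$. Using $1-x\le-\log x$ and the subharmonicity of $\log|\det\Theta|$, we also obtain
$$\int E|\Psi^{-1}D_b-d_b|^2=2\operatorname{tr}(I-\Theta_0)\le H,\qquad\int\log\frac1{|\det\Theta|}\le\frac H2. \tag{A.3}$$

Set $\Pi=\Psi_0\Psi^{-1}$ and $\tau=1/T$, and define
$$X=J[e],\qquad Y=\Pi J[v],\qquad R=Y-X,\qquad W=XX^*+\tau I,\qquad\tilde W=YY^*.$$
Since $\Pi_0=I$, identity (2) gives $\mathsf S_0(\hat f)=\mathsf S_0(\tilde W)$. Let $r(\omega)=E|R(\omega)|^2$. By (A.3) and $|\Psi_0-I|\le CH$,
$$r\le C,\qquad\int r\le CH. \tag{A.4}$$

The $q$th column of $R$ is $(2\ell)^{-1/2}(\rho_{2q-1}+\mathrm i\rho_{2q})$, where
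$$\rho_b=\Pi D_b-d_b=\sum_{t\ge1}z^t\sum_{s<t,\ s\le n}\Gamma_{t,s}\,e_{(b-1)n+s},\qquad\Gamma_{t,s}=\sum_{i=0}^{t-s}h_{t-i}\Pi_i\Phi_{t-s-i}. \tag{A.5}$$
The matrices $\Gamma_{t,s}$ are real, do not depend on $b$, and decay geometrically in $t$. The terms with $s=t$ cancel because $\Pi_0=\Phi_0=I$.

Split $R=R^{\rm pre}+R^{\rm in}$ into the parts driven by innovations dated $\le0$ and $\ge1$.

**Step 2: Moment bounds.** Let $X_q$ be the $q$th column of $X$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives, at every frequency,
$$\|X_q\|_{(32)}\le C\ell^{-1/2},\quad\|X\|_{(32)}\le C,\quad\|W-I\|_{(16)}\le C\ell^{-1/2},\quad\|R\|_{(32)}\le Cr^{1/2}. \tag{A.6}$$
The third bound uses the independence of the columns of $X$. These bounds hold for all arrays $e^{s,\theta}$, and the last one also holds for $R^{\rm pre}$ and $R^{\rm in}$.

To bound $W^{-1}$, omit the column containing $e_s$. For the other columns put $Z_q=\sqrt\ell X_q/\max(1,\sqrt\ell|X_q|)$. By (A.1) and Markov's inequality, $\Pr(|a^*Z_q|\le\epsilon)\le C\sqrt\epsilon$. The average of the $Z_qZ_q^*$ is bounded above by $I$, so its least eigenvalue is at least its determinant. It is also bounded above by $2W$. Lemma 2 with $\ell_0>1024m$ therefore gives $\|W^{-1}\|_{(128)}\le C$ at every frequency.

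Define
$$\Lambda=(1+\|W\|_1)(1+\|W^{-1}\|_{16})^4.$$
Minkowski's integral inequality, Hölder's inequality and (A.4) give, again for all arrays,
$$\|\Lambda\|_{(8)}\le C,\qquad\big\|\,\|R^{\rm pre}\|_4+\|R^{\rm in}\|_4\big\|_{(32)}\le C\Big(\int r^2\Big)^{1/4}\le CH^{1/4}. \tag{A.7}$$

We also need a lower bound on $\det\tilde W$, under the original law only. Condition on the innovations up to the end of block $2q-1$. For a unit vector $a$, the variable $\sqrt{2\ell}\,a^*Y_q$ is then a constant plus a linear form in the innovations of block $2q$. The covariance of this form with $d_{2q}$ is $\mathrm i\,a^*\Psi_0\Theta$. Its standard deviation is therefore at least $|a^*\Psi_0\Theta|\ge|\det\Theta|$. By (A.1) and Lemma 2, $E(\det\tilde W)^{-1}\le C|\det\Theta|^{-2m}$. Consequently,
$$\|\log^+(1/\det\tilde W)\|_{(4)}\le C\{1+\log(1/|\det\Theta|)\}. \tag{A.8}$$
In view of (A.3), $\log\det\tilde W$ is almost surely integrable.

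**Step 3: Linearization.** Let $g$ be as in Lemma 1(ii). Considering separately the cases $|g-I|\le1/2$ and $|g-I|>1/2$ shows that
$$\phi(g)\le C|g-I|^2\{1+\log^+(1/\det g)\}.$$
Since $\tilde W-W=RX^*+XR^*+RR^*-\tau I$, Step 2 gives $\|g-I\|_{(8)}\le C(r^{1/2}+\tau)$. Since $\det g=\det\tilde W/\det W$, the bound (A.8) also holds for $g$. The variable $\|W\|_1\int\operatorname{tr}g$ has a bounded fourth moment.

Apply Hölder's inequality at each frequency. The expected remainder in Lemma 1(ii) is at most
$$C\int(r+\tau^2)\{1+\log(1/|\det\Theta|)\}\le C(H+\tau),$$
by (A.3) and (A.4). Lemma 1(i) with $p_1=1$ similarly gives $E|\mathsf S_j'(W)[RR^*-\tau I]|\le C(H+\tau)$.

Put $\mathcal M(X)=\mathsf S_j(XX^*+\tau I)$ and $\mathcal N=\operatorname{Re}\mathcal M$. Derivatives of these maps are taken over the reals. We have shown that
$$E\big|\operatorname{Re}\mathsf S_j(\tilde W)-\mathcal N(X)-\mathcal N'(X)[R]\big|\le C(H+\tau). \tag{A.9}$$

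**Step 4: The white-noise term.** The derivative $\partial_sX$ is deterministic. It is supported on the column $q$ containing $e_s$, and $\|\partial_sX\|_\infty\le CT^{-1/2}$. Therefore
$$|\partial_sW|\le CT^{-1/2}|X_q|,\qquad|\partial_s^2W|\le C/T,\qquad\partial_s^3W=0.$$
In any direction $\dot e$ with $\sum_s|\dot e_s|^2=1$, the derivative of $X$ is $J[\dot e]$. Parseval's identity gives
$$\|J[\dot e]\|_2^2\le2/T. \tag{A.10}$$

Let $F=\mathcal N(X)-\operatorname{Re}\int z^{-j}W$. For $W_\theta=I+\theta(W-I)$ we have $W_\theta^{-1}\preceq I+W^{-1}$ and
$$\mathsf S_j'(W)[V]-\int z^{-j}V=\int_0^1\mathsf S_j''(W_\theta)[W-I,V]\,d\theta.$$
Apply the chain rule and Lemma 1(i), with exponents $(4,4/3)$ in the first line below and all exponents equal to 4 in the others:
$$\begin{aligned}|\nabla F|&\le C\Lambda T^{-1/2}\|W-I\|_8\|X\|_8,\\|\partial_s^2F|&\le C\Lambda T^{-1}\big(\|X_q\|_8^2+\|W-I\|_8\big),\\|\partial_s^3F|&\le C\Lambda T^{-3/2}\big(\|X_q\|_8^3+\|X_q\|_8\big).\end{aligned}$$
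Lemma 3, (A.6) and (A.7) now yield
$$\|F-E_0F\|_{(2)}\le C(T\ell)^{-1/2}. \tag{A.11}$$

It remains to compute $E_0F$. Suppose first that $j=0$. Replacing every $e_s$ by $Oe_s$, with $O$ orthogonal, turns $F$ into $OFO'$. Hence $E_0F=(c-1)I$ for a scalar $c$. Since $F\preceq0$ and $|F|\le C\Lambda\|W-I\|_8^2$, we have $0\le1-c\le C/\ell$. This last constant depends only on $m$, because the law is Gaussian. Enlarging $\ell_0(m)$ ensures that $c\ge1/2$.

For $j\ge1$, put $\xi_{q,t}=e_{(2q-2)n+t}+\mathrm i\,e_{(2q-1)n+t}$. The *modulation* $\xi_{q,t}\mapsto e^{\mathrm it\theta}\xi_{q,t}$ preserves the Gaussian law and maps $X$ to $X(\cdot+\theta)$. By the definition of $\mathsf S_j$,
$$\mathcal M\big(X(\cdot+\theta)\big)=e^{\mathrm ij\theta}\mathcal M(X). \tag{A.12}$$
The integral $\int z^{-j}W$ transforms in the same way. Hence $E_0F=0$ when $j\ge1$.

**Step 5: The linear term.** A direct bound on $\mathcal N'(X)[R]$ gives order $H^{1/2}$, which is too large. We show that this term concentrates around its Gaussian mean, and then compute that mean by symmetry.

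For $k\le4$ and $p_i\in\{2,4,\infty\}$ with $\sum_i1/p_i\le3/4$,
$$|\mathcal N^{(k)}(X)[U_1,\ldots,U_k]|\le C\Lambda\prod_i\|U_i\|_{p_i}. \tag{A.13}$$
To see this, note that the chain rule produces derivatives of $\mathsf S_j$ in the directions $U_iX^*+XU_i^*$ and $U_iU_{i'}^*+U_{i'}U_i^*$. Since $|W^{-1/2}X|^2\le m$, each direction contributes a weight of at most $C(1+|W^{-1}|)$ in Lemma 1(i). There are at most four weights, and we place each in $L^{16}$.

*(a) Fixed directions.* Let $U$ be deterministic, and put $F=\mathcal N'(X)[U]$. By (A.10) and (A.13),
$$|\nabla F|\le C\Lambda\|U\|_4T^{-1/2},\qquad|\partial_s^kF|\le C\Lambda\|U\|_4T^{-k/2}\quad(k\le3).$$
The function $F$ is odd in $e$, so $E_0F=0$. Lemma 3 gives
$$\|\mathcal N'(X)[U]\|_{(2)}\le CT^{-1/2}\|U\|_4. \tag{A.14}$$
Since $R^{\rm pre}$ is independent of $X$, conditioning and (A.7) give $\|\mathcal N'(X)[R^{\rm pre}]\|_{(2)}\le CH^{1/4}T^{-1/2}$.

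*(b) Concentration.* Now put $F=\mathcal N'(X)[R^{\rm in}]$ and $\sigma_s=\|\partial_sR^{\rm in}\|_2$. The $\sigma_s$ are deterministic, and $\sum_s\sigma_s^2\le CH$ by (A.4). Since $R^{\rm in}$ is linear in $e$, (A.7) and (A.13) give
$$\lambda_{k,s}\le C\big(H^{1/4}T^{-k/2}+\sigma_sT^{-(k-1)/2}\big),\qquad k=2,3.$$
Both $(\sum_s\lambda_{2,s}^2)^{1/2}$ and $\sum_s\lambda_{3,s}$ are thus at most $CH^{1/4}T^{-1/2}$.

The gradient of $F$ has two parts. The part obtained by differentiating $X$ is at most $C\Lambda\|R^{\rm in}\|_4T^{-1/2}$. For the other part, let $\tilde R$ be a copy of $R^{\rm in}$ that is independent of $X$. Then, by (A.14) and (A.7),
$$\sum_sE|\mathcal N'(X)[\partial_sR^{\rm in}]|^2=E|\mathcal N'(X)[\tilde R]|^2\le CH^{1/2}/T.$$
Lemma 3 and part (a) therefore give
$$\big\|\mathcal N'(X)[R]-E_0\,\mathcal N'(X)[R^{\rm in}]\big\|_{(2)}\le CH^{1/4}T^{-1/2}. \tag{A.15}$$

*(c) The Gaussian mean.* Expand $R^{\rm in}$ using (A.5). The expansion converges absolutely, so we may take expectations term by term. Each term $U$ occupies a single column $q$. There are three cases.

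1. *The innovation in $U$ belongs to an earlier pair of blocks.* Change the sign of all innovations in that pair. This changes the sign of one column of $X$, other than column $q$, and leaves $W$ unchanged. It changes the sign of $UX^*+XU^*$. The term has mean zero.

2. *The term comes from $\mathrm i\rho_{2q}$, and its innovation belongs to block $2q-1$.* Let $\dagger$ denote conjugation of all Fourier coefficients. Then $\mathcal N(X^\dagger)=\mathcal N(X)$, so $\mathcal N'(X^\dagger)[U^\dagger]=\mathcal N'(X)[U]$. Changing the sign of all even blocks maps $X$ to $X^\dagger$ and leaves $U$ unchanged. Because $\Gamma_{t,s}$ is real, $U=-U^\dagger$. The term has mean zero.

3. *The innovation belongs to the block from which the term comes.* Combining the two blocks of the pair, we may take column $q$ of $U$ to be $(2\ell)^{-1/2}z^t\Gamma_{t,s}\xi_{q,s}$, with $1\le s\le n$ and $s<t$. Modulation maps $U$ to $e^{\mathrm i(s-t)\theta}U(\cdot+\theta)$. By (A.12),
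$$E_0\mathcal M'(X)[U]=e^{\mathrm ij\theta}E_0\mathcal M'(X)[e^{\mathrm i(s-t)\theta}U]\quad\text{for every }\theta.$$
The right side is a linear combination of $e^{\mathrm ij\theta}\cos(t-s)\theta$ and $e^{\mathrm ij\theta}\sin(t-s)\theta$. Its average over $\theta$ is zero unless $t-s=j$.

For $j=0$ no term survives, since $s<t$. For $j\ge1$, apply (A.13) with $p_1=2$ to the sum of the surviving terms. This gives
$$|E_0\,\mathcal N'(X)[R^{\rm in}]|\le C\,1\{j\ge1\}\Big(\sum_{s=1}^n|\Gamma_{s+j,s}|^2\Big)^{1/2}. \tag{A.16}$$

**Step 6: Conclusion.** Take $j=0$. We have $\operatorname{Re}\int W=\sum_sa_se_se_s'+\tau I$ and $\tau\le(T\ell)^{-1/2}$. Combining (A.9), (A.11), (A.15) and (A.16) proves the theorem. ∎

### A.4 Proof of Proposition 2

The $k$th differences of the taper are at most $C_kn^{-1/2}\nu^{-k}$ in absolute value, and at most $n+k$ of them are nonzero. Parseval's identity and Jensen's inequality give
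$$\int K(\theta)|\theta|^a\le C_a\nu^{-a}\qquad\text{for every }a>0. \tag{A.17}$$

(i) Since $\nu\ge T/(2\ell^2)\to\infty$, (A.17) implies that $f_K\to f$ in $L^1$. For every fixed polynomial $A$ with $A(0)=I$,
$$\mathsf S_0(f_K)\preceq\int Af_KA^*\to\int AfA^*.$$
Taking the infimum over $A$ gives $\limsup H\le0$. Step 1 of A.3 shows that $H\ge0$.

(ii) We may take $Q=I$. Put $b_i=1-d_i>-1/2$ and $\varrho=1-1/\nu$. Let $\mathcal D_\nu=\operatorname{diag}\{(1-\varrho z)^{b_i}\}$, and define
$$U(\omega,\theta)=f_0(\omega)^{-1/2}\mathcal D_\nu(\omega)^{-1}\mathcal D(\omega+\theta)f_0(\omega+\theta)^{1/2}.$$
We have $\int\log|1-z|=\int\log|1-\varrho z|=0$. Hence $\log|\det U|$ averages to zero over $\omega$, and
$$H=\int_\omega\log\det\int_\theta K(\theta)UU^*\le\iint K(\theta)(\operatorname{tr}UU^*-m)=\iint K(\theta)\,\phi(UU^*).$$
Considering separately $|U-I|\le1/2$ and $|U-I|>1/2$ gives $\phi(UU^*)\le C(|U-I|^2+\log^2|\det U|)$. With $\zeta=(1-e^{\mathrm i(\omega+\theta)})/(1-\varrho e^{\mathrm i\omega})$, the eigenvalue bounds on $f_0$ imply
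$$\phi(UU^*)\le C\Big\{\sum_i|\zeta^{b_i}-1|^2+\log^2|\zeta|\Big\}+C|f_0(\omega+\theta)-f_0(\omega)|^2. \tag{A.18}$$

*The term in braces.* Put $\sigma=|\theta|+1/\nu$. Then $|\zeta-1|\le C\sigma/(|\omega|+1/\nu)$. On $|\omega|\ge C_1\sigma$, with $C_1$ large, the term is at most $C\sigma^2/\omega^2$. Its integral over that region is at most $C\sigma$.

On $|\omega|<C_1\sigma$ we have
$$|1-e^{\mathrm i(\omega+\theta)}|/(C\sigma)\le|\zeta|\le C\nu\sigma.$$
Choose $a\in(0,1)$ and $a'\ge1$ with $-a\le2b_i\le a'$ for all $i$. The term is at most $C(|\zeta|^{-a}+|\zeta|^{a'})$, and its integral over this region is at most $C\sigma(\nu\sigma)^{a'}$. By (A.17), the total contribution to $H$ is at most $C/\nu$.

*The last term.* Let $A=\sum_{i\ge0}A_iz^i$, with $A_0=I$, be the filter that maps a process with density $f_0$ to its innovations. Then $f_0^{-1}=A^*\mathsf S_0(f_0)^{-1}A$, and $A$ is bounded. Thus
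$$|f_0(\omega+\theta)-f_0(\omega)|\le C|A(\omega+\theta)-A(\omega)|.$$
If $A^{(p)}$ is the optimal prediction-error filter with $p$ lags, then
$$\delta(p)=\int\operatorname{tr}\{(A^{(p)}-A)f_0(A^{(p)}-A)^*\}\ge\kappa^{-1}\sum_{i>p}|A_i|^2.$$
By Parseval's identity and (A.17), the last term of (A.18) contributes at most
$$C\sum_i\min(1,i^2/\nu^2)|A_i|^2=\frac C{\nu^2}\sum_{p=0}^{\nu-1}(2p+1)\sum_{i>p}|A_i|^2\le C\{\nu^{-2}+\bar\delta(\nu)\}.$$
The last inequality uses that $p\bar\delta(p)$ is nondecreasing. The same property gives $1/\nu\le\bar\delta(\nu)/\bar\delta(1)$ and $\bar\delta(\nu)\le(T/\nu)\bar\delta(T)\le2\ell^2\bar\delta(T)$. ∎

### A.5 Proof of Theorem 2

(i) Put $\hat S=\Phi_0^{-1}\hat\Sigma(\Phi_0^{-1})'$ and partition it like $e_t$. The form of $\Phi_0$ gives
$$\Sigma_{uu}^{-1/2}(\hat B-B)\Sigma_{xx}^{1/2}=\hat S_{ux}\hat S_{xx}^{-1}. \tag{A.19}$$
By Theorem 1, $\hat S\xrightarrow{p}I$ and $\hat S_{ux}=\sum_sa_se_{u,s}e_{x,s}'+o_p(T^{-1/2})$. The weights can be replaced by $1/T$, because
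$$T\sum_s(a_s-1/T)^2=T\sum_sa_s^2-1\le(1-2/\ell)^{-1}-1\to0.$$
Lyapunov's theorem gives the limit.

(ii) Passing to subsequences, assume that $\mu$, $\Omega$, $\Sigma_{xx}$ and $\Sigma_{uu}$ converge. Let $F_p$ be the Fejér kernel. For every $k\ge1$, Assumption 3 gives $\int F_p|f_u-\Omega|\le\varpi(k)+Ck^2/p$. This integral therefore tends to zero as $p\to\infty$, uniformly over the models.

Write $p^{-1/2}\sum_{t=1}^pu_t=\sum_s\Gamma_se_s$. Its covariance matrix is $\int F_pf_u\to\Omega$. Moreover, $\sum_s|\Gamma_s-\Gamma_{s-1}|^2=p^{-1}E|u_p-u_0|^2\le C/p$. Telescoping $|\Gamma_s|^2$ and applying Cauchy–Schwarz gives
$$\max_s|\Gamma_s|^2\le Cp^{-1/2}. \tag{A.20}$$
With $p=T$, Lyapunov's theorem applies jointly to $\sqrt T\bar u$ and $T^{-1/2}\sum_se_{u,s}e_{x,s}'$. These two sums are uncorrelated, because $e_{u,s}$ and $e_{x,s}$ are independent and centered. The limit of $\hat\alpha$ follows from
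$$\hat\alpha-\alpha=\bar u-(\hat B-B)\bar x. \tag{A.21}$$

For the variance estimator, let $\zeta_b$ be $\sqrt n$ times the mean of $u_t$ over block $b$, and let $\bar x_{(b)}$ be the block mean of $x_t$. Then
$$\sqrt n\,\hat u_{(b)}-\zeta_b=-\sqrt n\,\bar u-\sqrt n(\hat B-B)(\bar x_{(b)}-\bar x).$$
The average squared norm of the right side is $O_p(1/\ell)$. Next,
$$\max_{b,b'}\big|E\zeta_b\zeta_{b'}'-1\{b=b'\}\Omega\big|\le\int F_n|f_u-\Omega|\to0.$$
By (A.20), all joint fourth cumulants of the $\zeta_b$ tend to zero uniformly. Thus $(2\ell)^{-1}\sum_b\zeta_b\zeta_b'\to\Omega$ in mean square. Together with $\hat S\xrightarrow{p}I$ and $\bar x-\mu\xrightarrow{p}0$, this proves that $\hat V_\alpha-V_\alpha\xrightarrow{p}0$. The limit of $\mathcal W$ follows. ∎

### A.6 Proof of Theorem 3

On $\mathcal P$, Proposition 2(ii) applies with $d_i=0$, with $f_0$ the spectral density of $(x_t',u_t')'$, and with $Q=\begin{bmatrix}I&0\\B&I\end{bmatrix}$. Hence $H\le C\ell^2\bar\delta(T)$ uniformly. The spectral bound also gives $E|\bar u|^2+E|\bar x-\mu|^2\le C/T$.

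(i) For large $T$, Theorem 1 gives $E|\hat S-cI|\le Cr_T$ with $c\ge1/2$. The claim follows from (A.19) and (A.21).

(ii) Apply Proposition 1 with $L=T+1$ and $\beta=\bar\delta(T)/4\le\bar\delta(L)/2$. The two models give the same law to the sample, while their intercepts and their slopes each differ by $\beta$. Under one of them, any estimator errs by at least $\beta/2$ with probability at least $1/2$.

For the term $T^{-1/2}$, take two i.i.d. Gaussian models whose intercepts and slopes each differ by $\epsilon'/\sqrt T$. For small $\epsilon'$, Pinsker's inequality bounds the total variation distance between the two samples by $1/3$. Under one of the models, any estimator then errs by at least $\epsilon'/(2\sqrt T)$ with probability at least $1/3$. The larger of the two lower bounds is of order $r_T$.

(iii) The condition on $\ell$ implies $\ell^2=o(\sqrt T)$ and $\sqrt TH\to0$. Theorem 2 therefore applies along every sequence in $\mathcal P$, which gives uniformity.

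(iv) There is $a>0$ such that $a/\sqrt T\le\bar\delta(T)/4$ for infinitely many $T$. For those $T$, apply Proposition 1 with $L=T+1$ and $\beta=a/\sqrt T$. The sample has the same law under the alternative as under a model in $\mathcal P$ with $\alpha=0$. ∎

### A.7 Proof of Theorem 4

By equivariance, take $\Phi_0=I$. Constants may now depend on $\Phi_1,\ldots,\Phi_j$ and $\chi$. Put $\epsilon_T=H+1/\nu$, which is $o(T^{-1/2})$.

The function $2I-\Theta-\Theta^*$ is positive semidefinite, and its trace integrates to at most $H$ by (A.3). Its $i$th Fourier coefficient is $-\Theta_i$ for $i\ge1$, so $|\Theta_i|\le H$. Also $K_i=1+O(1/\nu)$ for $i\le j$. Hence (A.2) gives, coefficient by coefficient up to order $j$,
$$\Pi\Phi=I+O(\epsilon_T),\qquad\Pi^{-1}=\Phi+O(\epsilon_T).$$

Since $|h_{t+1}-h_t|\le Cn^{-1/2}/\nu$, formula (A.5) gives, for $1\le i\le j$,
$$\Gamma_{s+i,s}=h_s(\Pi\Phi)_i+O(n^{-1/2}/\nu)=O(n^{-1/2}\epsilon_T).$$
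The bound (A.16) is therefore $O(\epsilon_T)$. Combining it with (A.9), (A.11) and (A.15), we obtain for $1\le i\le j$
$$\operatorname{Re}\mathsf S_i(\tilde W)=\operatorname{Re}\int z^{-i}W+o_p(T^{-1/2})=T^{-1}\sum_te_te_{t-i}'+o_p(T^{-1/2}).$$
For the second equality, note that $\operatorname{Re}\int z^{-i}W$ is a weighted sum of the uncorrelated matrices $e_se_{s-i}'$. The weights $h_th_{t-i}/(2\ell)$ lie in $[0,2/T]$, and all but $o(T)$ of them equal $\{1+o(1)\}/T$.

Finally, apply (2) to $\hat f=\Pi^{-1}\tilde W\Pi^{-*}$. Since $\Pi$ has real coefficients,
$$\operatorname{Re}\mathsf S_j(\hat f)=\Phi_j\hat\Sigma+\sum_{i=1}^j\Phi_{j-i}\,T^{-1}\sum_te_te_{t-i}'+o_p(T^{-1/2}).$$
Multiplying on the right by $\hat\Sigma^{-1}\xrightarrow{p}I$ gives the expansion. The martingale central limit theorem gives the joint limit. ∎
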